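\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Complete Pareto-optimal solution to constrained problem of rating alternatives on discrete and mixed scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of rating $n$ alternatives from pairwise comparisons under several criteria, when the ratios of ratings are constrained and any prescribed subset of the ratings must lie on a discrete scale. In logarithmic form, this is a multi-objective tropical optimization problem with mixed-integer variables. Krivulin solved the case of two criteria and no integer variables, where the Pareto frontier is a point or a single arc. With integer variables, the frontier can have arbitrarily many components even for two alternatives. We give explicit formulas for the frontier and for all Pareto-optimal solutions. For any fixed number of criteria, we split the frontier into periodic pieces whose number and cost of computation are polynomial in $n$ and independent of the magnitude of the data. For two criteria and discrete ratings, the frontier is a disjoint union of $O(n^{5})$ arithmetic progressions. The exponent is optimal, since some reciprocal matrices require $\Omega(n^{5}/\log^{2}n)$ progressions. If the comparisons lie on the same scale as the ratings, the worst-case number is $\Theta(n^{3})$.
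\end{abstract}

\section{Introduction}

The subject of this paper is the use of tropical algebra to describe all best compromises between several sets of pairwise comparisons, when the resulting ratings cannot take arbitrary real values. Tropical algebra replaces addition by the maximum. It turns the Chebyshev approximation of a comparison matrix in logarithmic scale into a problem about linear inequalities, which can often be solved in closed form.

This approach to pairwise comparisons goes back to Elsner and van den Driessche \cite{Elsner2004}. Gursoy, Mason and Sergeev \cite{Gursoy2013} considered several criteria and proved that Pareto-optimal solutions exist. For two criteria, Krivulin found the Pareto frontier and all Pareto-optimal solutions, first without constraints \cite{Krivulin2020}, then under constraints on the ratios of ratings \cite{Krivulin2021}, and under box constraints \cite{Krivulin2022}. Further work concerns other optimality principles for many criteria \cite{Krivulin2024,Krivulin2026}, and two pseudolinear objectives under two-sided constraints \cite{Hassan2026}.

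The unknowns in these papers are continuous. In particular, the main theorem of \cite{Krivulin2021} needs roots of all orders to exist in the semifield of ratings. Yet ratings often have to be grades, preferred numbers, or numbers with a given count of significant digits. The conclusion of that theorem then fails: the frontier is disconnected, need not lie on the continuous frontier, and can have exponentially many components in the length of the logarithmic data.

Two lines of research on integer variables are relevant here. Butkovi\v{c} and MacCaig \cite{Butkovic2013} described the integer subeigenvectors of one max-plus matrix, and Leiserson and Saxe \cite{Leiserson1988} gave a polynomial algorithm for difference constraints with mixed-integer variables. These results decide whether one given vector of errors is attainable. De Loera, Hemmecke and K\"oppe \cite{DeLoera2009} encoded and counted all Pareto optima of an integer linear program in polynomial time, provided that the numbers of both objectives and variables are fixed. In our problem, the number of variables is the number of alternatives, and we do not fix it.

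We extend the main theorem of \cite{Krivulin2021}, over the real semifield, to problems in which an arbitrary subset of the variables is integer. Theorem~\ref{T-main} gives the frontier and all Pareto-optimal solutions for any number of criteria, together with a description of polynomial size when this number is fixed. For two criteria and integer variables, the description consists of at most $\nu n(n+1)(n+2)/3$ arithmetic progressions, where $\nu\leq n^{2}$ is the number of distinct fractional parts in either logarithmic comparison matrix. Theorem~\ref{T-lower} shows that the resulting bound $O(n^{5})$ is sharp up to a factor $\log^{2}n$, and that the bound $O(n^{3})$ for integer data is sharp up to a constant.

The first step of the solution, which treats the errors as parameters of a vector inequality, is taken from \cite{Krivulin2020,Krivulin2021}. The rounding of matrices comes from \cite{Butkovic2013}, and minimality is tested one coordinate at a time as in \cite{DeLoera2009}. Solvability tests composed of maxima and roundings are familiar in integer programming as Gomory functions \cite{Blair1982}. Our contribution is to collect the test into polynomially many functions that are affine on each translate of the integer lattice, to derive from them the structure of the whole frontier, and to construct frontiers of nearly the greatest possible complexity.

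Section~\ref{S-problem} formulates the decision problem, and Section~\ref{S-prelim} collects the algebraic tools. The main result is proved in Section~\ref{S-main}, and the lower bounds in Section~\ref{S-lower}. Section~\ref{S-app} applies the result to more general scales, and Section~\ref{S-concl} lists the questions that remain.

\section{Constrained Multi-Criteria Decision Problem}
\label{S-problem}

We recall the continuous model and then add the restriction to a scale.

\subsection{Constrained Pairwise Comparisons on Continuous Scale}

Let $n\geq2$ alternatives be compared under $m$ criteria. Criterion $h$ provides a positive matrix $(\hat a_{ij}^{h})$ with $\hat a_{ij}^{h}\hat a_{ji}^{h}=1$, whose entry estimates the ratio $y_{i}/y_{j}$ of unknown ratings. By reciprocity, the largest factor by which positive ratings $y_{1},\ldots,y_{n}$ disagree with this matrix is $\max_{i,j}\hat a_{ij}^{h}y_{j}/y_{i}$. Prior knowledge is expressed by constraints $\hat c_{ij}y_{j}\leq y_{i}$ with $\hat c_{ij}\geq0$. The problem of \cite{Krivulin2021} is to minimize the errors simultaneously under these constraints when $m=2$.

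\subsection{Ratings on Discrete and Mixed Scales}

Fix $\varrho>1$ and a set $D\subseteq\{1,\ldots,n\}$, and require that $y_{i}$ be an integer power of $\varrho$ for each $i\in D$. Section~\ref{S-app} reduces other scales to this one. After taking logarithms to the base $\varrho$, with $\log0=-\infty$, we have to find $\bm{x}\in\R^{n}$ to
\begin{equation}
\begin{aligned}
&\text{minimize}&&(f_{1}(\bm{x}),\ldots,f_{m}(\bm{x})),
\qquad f_{h}(\bm{x})=\max_{i,j}(a_{ij}^{h}+x_{j}-x_{i});\\
&\text{subject to}&&c_{ij}+x_{j}\leq x_{i}\ \text{ for all } i,j,
\qquad x_{i}\in\Z\ \text{ for } i\in D.
\end{aligned}
\label{P}
\end{equation}
Reciprocal matrices turn into skew-symmetric matrices $\bm{A}_{h}=(a_{ij}^{h})$.

An \emph{outcome} is a vector $\bm{f}(\bm{x})=(f_{1}(\bm{x}),\ldots,f_{m}(\bm{x}))$ with feasible $\bm{x}$. The \emph{Pareto frontier} $F$ is the set of outcomes that are minimal in the componentwise order, and a feasible $\bm{x}$ is \emph{Pareto-optimal} if $\bm{f}(\bm{x})\in F$. For $m=2$, we write $\bm{A},\bm{B}$ for the matrices and $(\alpha,\beta)$ for a point in the plane of objectives.

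\section{Preliminary Algebraic Definitions and Results}
\label{S-prelim}

This section fixes the notation and solves a vector inequality in mixed-integer variables. For general background, see \cite{Butkovic2010}.

\subsection{Matrices and Vectors}

We work in the semifield $\R\cup\{-\infty\}$ with addition $\oplus=\max$ and multiplication $+$. Juxtaposition of matrices and vectors denotes the tropical product, $(\bm{M}\bm{N})_{ij}=\max_{l}(m_{il}+n_{lj})$, and $\bm{I}$ is the tropical identity matrix. Scalar expressions and the dot product have their ordinary meaning. The matrix $\bm{M}-t$ is obtained by subtracting $t$ from all entries. Rounding is entrywise and leaves $-\infty$ unchanged.

For any matrix $\bm{M}$ of order $n$, we put $\tr\bm{M}=\max_{i}m_{ii}$ and
\[
\Tr(\bm{M})=\tr\bm{M}\oplus\cdots\oplus\tr\bm{M}^{n},
\qquad
\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\oplus\cdots\oplus\bm{M}^{n-1}.
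\]
The spectral radius of $\bm{M}$ is $\max_{1\leq l\leq n}(\tr\bm{M}^{l})/l$. A maximum over the empty set is $-\infty$. Consider the digraph with an arc $i\to j$ of weight $m_{ij}$ for each finite entry. The spectral radius is finite if and only if this digraph has a cycle, and $\Tr(\bm{M})\leq0$ if and only if no cycle has positive weight.

\subsection{Vector Inequalities}

The next result is standard \cite{Butkovic2010,Krivulin2021}.

\begin{theorem}
\label{T-star}
The inequality $\bm{M}\bm{x}\leq\bm{x}$ has a solution in $\R^{n}$ if and only if $\Tr(\bm{M})\leq0$. In this case, its solutions are the vectors $\bm{M}^{\ast}\bm{v}$ with $\bm{v}\in\R^{n}$, and each solution satisfies $\bm{M}^{\ast}\bm{x}=\bm{x}$.
\end{theorem}

Let $E$ be the complement of $D$, and let the subscripts $D$ and $E$ indicate blocks. For $E=\emptyset$, the following lemma is the description of integer subeigenvectors in \cite{Butkovic2013}. In general, it is a closed-form counterpart of the algorithmic result in \cite{Leiserson1988}.

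\begin{lemma}
\label{L-mixed}
Put $\bm{S}=(\bm{M}_{EE})^{\ast}$ and $\bm{W}=\bm{M}_{DD}\oplus\bm{M}_{DE}\bm{S}\bm{M}_{ED}$. The inequality $\bm{M}\bm{x}\leq\bm{x}$ has a solution $\bm{x}\in\R^{n}$ with integer $\bm{x}_{D}$ if and only if
\begin{equation}
\Tr(\bm{M}_{EE})\leq0,\qquad\Tr(\lceil\bm{W}\rceil)\leq0.
\label{I-exist}
\end{equation}
All such solutions are then given by
\begin{equation}
\bm{x}_{D}=\lceil\bm{W}\rceil^{\ast}\lceil\bm{v}_{D}\oplus\bm{M}_{DE}\bm{S}\bm{v}_{E}\rceil,
\qquad
\bm{x}_{E}=\bm{S}(\bm{M}_{ED}\bm{x}_{D}\oplus\bm{v}_{E}),
\qquad
\bm{v}\in\R^{n}.
\label{E-x}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bm{x}$ be such a solution. From $\bm{M}_{EE}\bm{x}_{E}\leq\bm{x}_{E}$, we get the first condition and $\bm{S}\bm{x}_{E}=\bm{x}_{E}$. Hence
\[
\bm{M}_{DE}\bm{S}\bm{M}_{ED}\bm{x}_{D}\leq\bm{M}_{DE}\bm{S}\bm{x}_{E}=\bm{M}_{DE}\bm{x}_{E}\leq\bm{x}_{D},
\]
and so $w_{ij}\leq x_{i}-x_{j}$ for $i,j\in D$. These differences are integers, and therefore $\lceil\bm{W}\rceil\bm{x}_{D}\leq\bm{x}_{D}$. This gives the second condition and $\lceil\bm{W}\rceil^{\ast}\bm{x}_{D}=\bm{x}_{D}$. It follows that \eqref{E-x} with $\bm{v}=\bm{x}$ returns $\bm{x}$.

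Conversely, assume \eqref{I-exist} and define $\bm{x}$ by \eqref{E-x}. Then $\bm{x}$ is finite and $\bm{x}_{D}$ is integer. Theorem~\ref{T-star} yields $\bm{M}_{EE}\bm{x}_{E}\leq\bm{x}_{E}$ and $\bm{W}\bm{x}_{D}\leq\lceil\bm{W}\rceil\bm{x}_{D}\leq\bm{x}_{D}$. Since both star matrices are at least $\bm{I}$, we also have $\bm{M}_{ED}\bm{x}_{D}\leq\bm{x}_{E}$ and $\bm{M}_{DE}\bm{S}\bm{v}_{E}\leq\bm{x}_{D}$. Finally,
$\bm{M}_{DD}\bm{x}_{D}\oplus\bm{M}_{DE}\bm{x}_{E}=\bm{W}\bm{x}_{D}\oplus\bm{M}_{DE}\bm{S}\bm{v}_{E}\leq\bm{x}_{D}$.
\end{proof}

\subsection{Matrix Polynomials, Cells and Progressions}

A \emph{matrix polynomial} in $\bm{z}\in\R^{m}$ is a formal finite sum $\bigoplus_{\bm{k}}(\bm{Q}_{\bm{k}}-\bm{k}\cdot\bm{z})$ over nonnegative integer vectors $\bm{k}$. Its degree is the largest value of $|\bm{k}|=k_{1}+\cdots+k_{m}$ that occurs, and absent coefficients have all entries $-\infty$. Sums and traces are taken coefficientwise. The coefficients of a product are
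\begin{equation}
\bigoplus_{\bm{k}'+\bm{k}''=\bm{k}}\bm{Q}'_{\bm{k}'}\bm{Q}''_{\bm{k}''}.
\label{E-conv}
\end{equation}
By distributivity, these rules agree with evaluation at any $\bm{z}$. A polynomial of degree $L$ has at most $(L+1)^{m}$ coefficients. Thus, for fixed $m$, the cost of a product is polynomial in the order and the degrees of the factors.

Given a family of hyperplanes in $\R^{m}$, two points are in the same \emph{cell} if, for each hyperplane, they are both on it or both strictly on the same side. A family of $H$ hyperplanes has at most $(2H+1)^{m}$ cells. For fixed $m$, the cells can be listed, with one point in each, in a number of operations polynomial in $H$ \cite{Edelsbrunner1986}.

A \emph{progression} is a finite set $\{\bm{z},\bm{z}+\bm{p},\ldots,\bm{z}+t\bm{p}\}$ with $\bm{p}\in\Z^{2}$ and $t\geq0$. We also use Dickson's lemma: a subset of $\Z^{m}$ that is bounded below and has no two comparable elements is finite.

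\section{Constrained Multi-Objective Optimization Problem}
\label{S-main}

We solve problem \eqref{P} for arbitrary matrices $\bm{A}_{1},\ldots,\bm{A}_{m}$ and $\bm{C}=(c_{ij})$ over $\R\cup\{-\infty\}$, assuming only that each $\bm{A}_{h}$ has a finite spectral radius $\lambda_{h}$.

To state the result, put $d=|D|$ and
\[
\bm{M}(\bm{z})=(\bm{A}_{1}-z_{1})\oplus\cdots\oplus(\bm{A}_{m}-z_{m})\oplus\bm{C}.
\]
Form $\bm{W}(\bm{z})$ from $\bm{M}(\bm{z})$ as in Lemma~\ref{L-mixed}, and use \eqref{E-conv} to expand
\[
\Tr(\bm{M}_{EE}(\bm{z}))=\bigoplus_{\bm{k}}(r_{\bm{k}}-\bm{k}\cdot\bm{z}),
\qquad
\bm{W}(\bm{z})=\bigoplus_{\bm{k}}(\bm{W}_{\bm{k}}-\bm{k}\cdot\bm{z}).
\]
The first polynomial has degree at most $n-d$. The second is absent if $d=0$ and has degree at most $n-d+1\leq n$ otherwise. Define
\begin{equation}
R_{\bm{k}}(\bm{z})=\lceil r_{\bm{k}}-\bm{k}\cdot\bm{z}\rceil
\oplus\bigoplus_{l=1}^{d}\ \bigoplus_{\bm{k}^{1}+\cdots+\bm{k}^{l}=\bm{k}}
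\tr\bigl(\lceil\bm{W}_{\bm{k}^{1}}-\bm{k}^{1}\cdot\bm{z}\rceil\cdots\lceil\bm{W}_{\bm{k}^{l}}-\bm{k}^{l}\cdot\bm{z}\rceil\bigr).
\label{E-R}
\end{equation}
For $h=1,\ldots,m$, define $R_{\bm{k}}^{h}(\bm{z})$ by the same formula, with every rounding $\lceil c-\bm{k}'\cdot\bm{z}\rceil$ that has $k'_{h}>0$ replaced by $\lfloor c-\bm{k}'\cdot\bm{z}\rfloor+1$.

Whether these values are finite depends on $\bm{k}$ only. Let $\K$ be the set of $\bm{k}$ for which they are finite, and hence integer. Then
\begin{equation}
|\bm{k}|\leq\max\{n-d,\ d(n-d+1)\}\leq n^{2},\qquad\bm{k}\in\K.
\label{I-deg}
\end{equation}

Finally, take the hyperplanes $z_{h}=j$ and $\bm{k}\cdot\bm{z}=c+j$, where $j\in\Z$, $\bm{k}\ne\bm{0}$, and $c$ is a finite number among $r_{\bm{k}}$ and the entries of $\bm{W}_{\bm{k}}$. Their cells inside $[0,1)^{m}$ form a partition $\Sigma$ of this cube.

\begin{lemma}
\label{L-R}
For $\bm{k}\in\K$, the functions $R_{\bm{k}}$ and $R_{\bm{k}}^{h}$ are nonincreasing in each variable and constant on each cell. For $\bm{z}\in\R^{m}$, $\bm{p}\in\Z^{m}$ and all sufficiently small $\varepsilon>0$, they satisfy
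\begin{gather}
R_{\bm{k}}(\bm{z}+\bm{p})=R_{\bm{k}}(\bm{z})-\bm{k}\cdot\bm{p},
\qquad
R_{\bm{k}}^{h}(\bm{z}+\bm{p})=R_{\bm{k}}^{h}(\bm{z})-\bm{k}\cdot\bm{p},
\label{E-shift}\\
R_{\bm{k}}^{h}(\bm{z})=R_{\bm{k}}(\bm{z}-\varepsilon\bm{e}_{h}),
\qquad
0\leq R_{\bm{k}}^{h}(\bm{z})-R_{\bm{k}}(\bm{z})\leq\min\{k_{h},n\},
\label{E-jump}
\end{gather}
where $\bm{e}_{h}$ is the $h$th unit vector of $\R^{m}$.
\end{lemma}

\begin{proof}
The function $R_{\bm{k}}$ is the maximum of finitely many sums. Each sum consists of at most $n$ roundings $\lceil c-\bm{k}'\cdot\bm{z}\rceil$ whose vectors $\bm{k}'$ add up to $\bm{k}$. Each rounding and its replacement are nonincreasing, are constant on cells, and change by $-\bm{k}'\cdot\bm{p}$ under the shift by $\bm{p}$. This proves everything up to \eqref{E-shift}. The equality in \eqref{E-jump} holds because $\lceil y+\delta\rceil=\lfloor y\rfloor+1$ for small $\delta>0$. At most $\min\{k_{h},n\}$ roundings in a sum are replaced, and each replacement adds $0$ or $1$.
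\end{proof}

We can now give the main result.

\begin{theorem}
\label{T-main}
Let $\bm{A}_{1},\ldots,\bm{A}_{m}$ have finite spectral radii, and let $\bm{C}$ and $D$ be arbitrary. Then problem \eqref{P} has the following solution.
\begin{enumerate}
\item
The Pareto frontier $F$ consists of the points $\bm{z}\in\R^{m}$ such that
\begin{equation}
\max_{\bm{k}\in\K}R_{\bm{k}}(\bm{z})\leq0<\min_{1\leq h\leq m}\max_{\bm{k}\in\K}R_{\bm{k}}^{h}(\bm{z}).
\label{I-F}
\end{equation}
\item
The Pareto-optimal solutions are the vectors \eqref{E-x} with $\bm{M}=\bm{M}(\bm{z})$, $\bm{z}\in F$ and $\bm{v}\in\R^{n}$.
\item
The frontier is a disjoint union of at most $n^{O(m^{2})}$ sets $\sigma+(Q\cap\Z^{m})$, where $\sigma\in\Sigma$ and $Q$ is a rational polytope of dimension less than $m$.
\item
If $m=2$, the frontier is a disjoint union of $O(n^{15})$ sets $\sigma+\Pi$, where $\sigma$ is a point or an open line segment and $\Pi\subset\Z^{2}$ is a progression.
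\item
If $m=2$ and all variables are integer, the frontier is a disjoint union of at most
\[
\nu\,n(n+1)(n+2)/3
\]
progressions, where $\nu\leq n^{2}$ is the number of distinct fractional parts of the finite entries of $\bm{A}$. The same holds with $\bm{B}$ in place of $\bm{A}$.
\end{enumerate}
For fixed $m$, the decompositions in statements 3--5 can be found with a number of arithmetic operations, comparisons and roundings that is bounded by a polynomial in $n$ alone.
\end{theorem}

\begin{proof}
\emph{Statements 1 and 2.}
Let $U$ be the set of $\bm{z}\in\R^{m}$ such that $\bm{f}(\bm{x})\leq\bm{z}$ for some feasible $\bm{x}$. Then $F$ is the set of minimal points of $U$. The inequalities $\bm{f}(\bm{x})\leq\bm{z}$ and $\bm{C}\bm{x}\leq\bm{x}$ together say that $\bm{M}(\bm{z})\bm{x}\leq\bm{x}$. In particular, $\bm{z}\in U$ implies $\Tr(\bm{A}_{h}-z_{h})\leq0$, that is, $z_{h}\geq\lambda_{h}$.

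Rounding commutes with maxima, so $\lceil\bm{W}(\bm{z})\rceil=\bigoplus_{\bm{k}}\lceil\bm{W}_{\bm{k}}-\bm{k}\cdot\bm{z}\rceil$. Expanding the powers of this sum gives
\[
\max_{\bm{k}\in\K}R_{\bm{k}}(\bm{z})=\lceil\Tr(\bm{M}_{EE}(\bm{z}))\rceil\oplus\Tr(\lceil\bm{W}(\bm{z})\rceil).
\]
By Lemma~\ref{L-mixed}, we obtain
\begin{equation}
U=\{\bm{z}:\ R_{\bm{k}}(\bm{z})\leq0\text{ for all }\bm{k}\in\K\}.
\label{E-U}
\end{equation}

The set $U$ contains all points above any of its points. Hence $\bm{z}\in U$ is minimal if and only if $\bm{z}-\varepsilon\bm{e}_{h}\notin U$ for every $h$ and all small $\varepsilon>0$. By \eqref{E-jump} and \eqref{E-U}, this is the right inequality in \eqref{I-F}. For $\bm{z}\in F$, any feasible $\bm{x}$ with $\bm{f}(\bm{x})\leq\bm{z}$ has $\bm{f}(\bm{x})=\bm{z}$, and Lemma~\ref{L-mixed} lists all these vectors.

\emph{Statement 3.}
Fix $\sigma\in\Sigma$ and $\bm{u}\in\sigma$, and put $\Lambda_{\sigma}=\{\bm{p}\in\Z^{m}:\bm{u}+\bm{p}\in F\}$. By \eqref{E-shift} and \eqref{I-F}, we have $\Lambda_{\sigma}=\Z^{m}\cap(P\setminus(P^{1}\cup\cdots\cup P^{m}))$, where
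\[
P=\{\bm{p}:\bm{k}\cdot\bm{p}\geq R_{\bm{k}}(\bm{u}),\ \bm{k}\in\K\},
\qquad
P^{h}=\{\bm{p}:\bm{k}\cdot\bm{p}\geq R_{\bm{k}}^{h}(\bm{u}),\ \bm{k}\in\K\}.
\]
These polyhedra do not depend on the choice of $\bm{u}\in\sigma$. Therefore $F$ is the disjoint union of the sets $\sigma+\Lambda_{\sigma}$. Each $\Lambda_{\sigma}$ is bounded below and has no two comparable points, so it is finite.

Fix a linear order on $\K$. For $\bm{p}\in\Lambda_{\sigma}$ and each $h$, let $\bm{k}^{h}$ index the first inequality of $P^{h}$ that $\bm{p}$ violates. Put $j=\bm{k}^{1}\cdot\bm{p}-R_{\bm{k}^{1}}(\bm{u})$. By \eqref{E-jump}, we have $\bm{k}^{1}\ne\bm{0}$ and $0\leq j<n$. The points of $\Lambda_{\sigma}$ with a given label $(\bm{k}^{1},\ldots,\bm{k}^{m},j)$ are exactly the integer points of the polyhedron $Q$ defined by
\begin{gather*}
\bm{p}\in P,\qquad\bm{k}^{1}\cdot\bm{p}=R_{\bm{k}^{1}}(\bm{u})+j,\\
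\bm{k}^{h}\cdot\bm{p}\leq R_{\bm{k}^{h}}^{h}(\bm{u})-1,
\qquad
\bm{k}\cdot\bm{p}\geq R_{\bm{k}}^{h}(\bm{u})\text{ for all $\bm{k}$ before $\bm{k}^{h}$},
\qquad h=1,\ldots,m.
\end{gather*}
This polyhedron lies in a hyperplane. An unbounded rational polyhedron with one integer point has infinitely many, so the unbounded $Q$ have none and can be discarded.

Each hyperplane $\bm{k}\cdot\bm{z}=c+j$ in the definition of $\Sigma$ has $|\bm{k}|\leq n$. For each $\bm{k}$ there are at most $n^{2}+1$ values of $c$, and for each $c$ at most $n+1$ of the hyperplanes meet $[0,1]^{m}$. Hence
\begin{equation}
|\Sigma|\leq(2H+1)^{m},\qquad H=2m+(n^{2}+1)(n+1)^{m+1}.
\label{I-cells}
\end{equation}
There are at most $n|\K|^{m}$ labels for a cell, and $|\K|\leq(n^{2}+1)^{m}$ by \eqref{I-deg}. The total is $n^{O(m^{2})}$.

\emph{Statement 4.}
For $m=2$, label the points of $\Lambda_{\sigma}$ by $(\bm{k}^{1},j)$ only. The conditions above, without those for $h=2$, select consecutive integer points on a line. From these we remove the points of the convex set $P^{2}$. What remains is finite, and so forms at most two progressions. Since $|\Sigma|=O(n^{10})$ by \eqref{I-cells} and $|\K|=O(n^{4})$, there are $O(n^{15})$ pieces. If $\Lambda_{\sigma}\ne\emptyset$, then $\sigma$ has no two comparable points, and thus it is not two-dimensional.

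\emph{Statement 5.}
Now $\bm{W}(\bm{z})=\bm{M}(\bm{z})$, and each $\bm{k}=(k,l)\in\K$ has $k+l\leq n$. We avoid running through all cells by showing that a fractional part of the first objective, together with a short label, determines that of the second.

Suppose that $l\geq1$ and fix $\alpha$. As a function of $\beta$, the value $R_{\bm{k}}(\alpha,\beta)$ is a nonincreasing right-continuous step function. It jumps only at points congruent modulo $1$ to entries of $\bm{B}$, and it drops by $l$ when $\beta$ grows by $1$. Therefore the inequality $R_{\bm{k}}(\alpha,\beta)\leq0$ has the least solution
\begin{equation}
G_{\bm{k}}(\alpha)=\min_{b}\bigl(b+\lceil R_{\bm{k}}(\alpha,b)/l\rceil\bigr),
\label{E-G}
\end{equation}
where $b$ runs over the finite entries of $\bm{B}$. From \eqref{E-jump} and \eqref{E-shift}, we have
\begin{gather}
R_{\bm{k}}(\alpha,\beta)\leq0<R_{\bm{k}}^{2}(\alpha,\beta)\iff\beta=G_{\bm{k}}(\alpha),
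\label{E-Giff}\\
G_{\bm{k}}(\alpha+l)=G_{\bm{k}}(\alpha)-k.
\label{E-Gper}
\end{gather}

Take $\bm{z}=(\alpha,\beta)\in F$. Since $\alpha=f_{1}(\bm{x})$ for an integer $\bm{x}$, the fractional part $s$ of $\alpha$ has at most $\nu$ possible values. Let $\bm{k}=(k,l)$ be the first vector with $R_{\bm{k}}^{2}(\bm{z})>0$. As $R_{\bm{k}}(\bm{z})\leq0$, it follows from \eqref{E-jump} that $l\geq1$. Write $\lfloor\alpha\rfloor=j+tl$ with $0\leq j<l$, and give $\bm{z}$ the label $(s,\bm{k},j)$. By \eqref{E-Giff} and \eqref{E-Gper}, the point $\bm{z}$ belongs to the sequence
\[
\bm{z}(t)=(s+j,\,G_{\bm{k}}(s+j))+t(l,-k),\qquad t\in\Z.
\]

Every point of this sequence satisfies $R_{\bm{k}}^{2}(\bm{z}(t))>0$. Hence $\bm{z}(t)$ is a point of $F$ with this label if and only if
\begin{enumerate}
\item[(i)] $R_{\bm{k}'}(\bm{z}(t))\leq0$ for all $\bm{k}'\in\K$, and $R_{\bm{k}'}^{2}(\bm{z}(t))\leq0$ for all $\bm{k}'$ before $\bm{k}$;
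\item[(ii)] it is not true that $R_{\bm{k}'}^{1}(\bm{z}(t))\leq0$ for all $\bm{k}'\in\K$.
\end{enumerate}
By \eqref{E-shift}, all these functions are affine in the integer $t$. Thus (i) selects an interval of integers, and (ii) removes an interval. The frontier is bounded by statement 3, so each label contributes at most two progressions. The number of labels is at most
\[
\nu\sum_{l=1}^{n}l(n-l+1)=\nu\,n(n+1)(n+2)/6,
\]
which gives the bound. The roles of $\bm{A}$ and $\bm{B}$ can be interchanged.

\emph{Computation.}
The coefficients $r_{\bm{k}}$ and $\bm{W}_{\bm{k}}$ take $O(n)$ products of matrix polynomials. For a given $\bm{u}$, the double sum in \eqref{E-R} is the coefficient with index $\bm{k}$ of the polynomial in $\bm{p}$
\[
\Tr\Bigl(\bigoplus_{\bm{k}'}\bigl(\lceil\bm{W}_{\bm{k}'}-\bm{k}'\cdot\bm{u}\rceil-\bm{k}'\cdot\bm{p}\bigr)\Bigr).
\]
So all $R_{\bm{k}}(\bm{u})$, and likewise all $R_{\bm{k}}^{h}(\bm{u})$, are found by \eqref{E-conv} without enumerating the decompositions of $\bm{k}$. It remains to list the cells and labels, to test polyhedra of fixed dimension for boundedness, to evaluate \eqref{E-G}, and to solve linear inequalities in one integer variable. The integer points of a line in statement 4 are parametrized by applying the Euclidean algorithm to its coefficients, which are at most $n^{2}$. Each of these steps takes polynomially many operations.
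\end{proof}

Let us see how the theorem contains that of \cite{Krivulin2021}. If $m=2$ and $D=\emptyset$, then \eqref{E-U} reads $k\alpha+l\beta\geq r_{(k,l)}$ for $k+l\leq n$. The inequality with $k=l=0$ is $\Tr(\bm{C})\leq0$. The others amount to $\alpha\geq\alpha_{0}$ and $\beta\geq\beta_{0}\oplus G(\alpha)$, where
\[
\alpha_{0}=\max_{k\geq1}\frac{r_{(k,0)}}{k},\qquad
\beta_{0}=\max_{l\geq1}\frac{r_{(0,l)}}{l},\qquad
G(\alpha)=\max_{k,l\geq1}\frac{r_{(k,l)}-k\alpha}{l}.
\]
If $\Tr(\bm{C})\leq0$, the frontier is thus the point $(\alpha_{0},\beta_{0})$ when $G(\alpha_{0})\leq\beta_{0}$. Otherwise it is the arc $\beta=G(\alpha)$ with $\alpha_{0}\leq\alpha\leq G^{-1}(\beta_{0})$. Formula \eqref{E-x} becomes $\bm{x}=\bm{M}(\alpha,\beta)^{\ast}\bm{v}$. This is the result of \cite{Krivulin2021} in logarithmic notation.

At the other extreme, let all variables be integer. Each $f_{h}$ is then bounded below and takes values in finitely many classes modulo $1$, so only finitely many outcomes lie below any given point. Consequently, the bounded set $F$ is finite, and every point of $U$ lies above a point of $F$. We use both facts below.

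\begin{corollary}
\label{C-count}
Under the assumptions of Theorem~\ref{T-main}, let all variables be integer.
\begin{enumerate}
\item For fixed $m$ and rational data, $|F|$ can be computed in time polynomial in the length of the input.
\item If $m=2$, all finite entries are integers, and the problem is feasible, then
\[
|F|=\min(f_{1}+f_{2})-\min f_{1}-\min f_{2}+1,
\]
where the minima are taken over the feasible set.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $F$ is finite, each nonempty piece in statement 3 has a one-point cell. For rational data, the numbers in the construction have polynomial length. By Barvinok's theorem \cite{Barvinok1994}, the integer points of a rational polytope in fixed dimension can be counted in polynomial time. This proves the first claim.

For the second, note that $F\subset\Z^{2}$ and $U\cap\Z^{2}=P\cap\Z^{2}$, with the polyhedron $P$ taken at $\bm{u}=\bm{0}$. List the points of $F$ as $\bm{z}_{i}=(\alpha_{i},\beta_{i})$, $i=1,\ldots,|F|$, by increasing $\alpha_{i}$, and let $\bm{z}_{c}$ have the least sum of coordinates. For $i<c$, put $t=\alpha_{c}-\alpha_{i}\geq1$, so that $\beta_{i}-\beta_{c}\geq t$. By convexity, $P$ contains $\bm{z}_{i}+(\bm{z}_{c}-\bm{z}_{i})/t$, and hence the point $(\alpha_{i}+1,\beta_{i}-1)$ above it. A point of $F$ below the latter must follow $\bm{z}_{i}$ in the list, so $\alpha_{i+1}=\alpha_{i}+1$. Thus $c-1=\alpha_{c}-\min f_{1}$. By symmetry, $|F|-c=\beta_{c}-\min f_{2}$, and we add the two equalities.
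\end{proof}

Without the restriction to fixed $m$, counting is \#P-hard. Given a graph on $m$ vertices, put a loop of weight $0$ in each $\bm{A}_{h}$. For each edge $\{h,h'\}$, put a cycle on two new nodes, with an arc of weight $1$ in $\bm{A}_{h}$ and an arc of weight $0$ in $\bm{A}_{h'}$. Let all other entries be $-\infty$. The integer points of $U$ are given by $z_{h}\geq0$ and $z_{h}+z_{h'}\geq1$. So $F$ corresponds to the inclusion-minimal vertex covers, which are \#P-hard to count \cite{Valiant1979}.

The next example shows the calculation in the smallest case.

\begin{example}
Let $n=m=2$ and $D=\{1,2\}$, with no constraints. For an integer $N\geq1$, take
\[
\bm{A}=\begin{pmatrix}0&N+2/3\\-N-2/3&0\end{pmatrix},
\qquad
\bm{B}=\begin{pmatrix}0&1/3\\-1/3&0\end{pmatrix}.
\]
At $\bm{u}=(2/3,2/3)$, formula \eqref{E-R} gives $R_{(1,1)}=N-1$ and $R_{(1,1)}^{1}=R_{(1,1)}^{2}=N$. For all other $\bm{k}\in\K$, the three values are $0$. This cell therefore contributes the progression
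\[
(p+2/3,\ q+2/3),\qquad p,q\geq0,\quad p+q=N-1.
\]
To check this, write the outcomes as $(|t-N-2/3|,|t-1/3|)$ with $t=x_{1}-x_{2}$. They are minimal for $t=0,\ldots,N+1$. The frontier consists of the progression and the two points $(N+2/3,1/3)$ and $(1/3,N+2/3)$. These two lie off the continuous frontier $\alpha+\beta=N+1/3$, and $|F|=N+2$ is exponential in the length of the data.
\end{example}

\section{Sharpness of Bounds for Bi-Objective Problem}
\label{S-lower}

In this section, $m=2$, all variables are integer, and there are no constraints. We show that statement 5 of Theorem~\ref{T-main} is nearly exact even for pairwise comparison matrices, and even if progressions are replaced by arbitrary straight lines.

We describe $\bm{A}$ and $\bm{B}$ by a digraph whose $A$-arcs and $B$-arcs carry the finite entries. By Lemma~\ref{L-mixed}, we have $(\alpha,\beta)\in U$ if and only if every cycle, with arc weights $w$, satisfies
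\begin{equation}
\sum_{A\text{-arcs}}\lceil w-\alpha\rceil+\sum_{B\text{-arcs}}\lceil w-\beta\rceil\leq0.
\label{I-cycle}
\end{equation}
The first lemma turns such a digraph into skew-symmetric matrices.

\begin{lemma}
\label{L-skew}
Let the digraph have at most $n$ nodes, no loops and no cycles of length two, and let both spectral radii be finite. Then there are real skew-symmetric matrices $\bm{A}',\bm{B}'$ of order $n$ whose frontier is a translate of $F$. They are rational or integer if the weights are.
\end{lemma}

\begin{proof}
Add isolated nodes to reach order $n$. Given a positive integer $\tau$, put $a'_{ij}=a_{ij}+\tau$ and $a'_{ji}=-a'_{ij}$ whenever $a_{ij}$ is finite, and set all other entries to $0$. Define $\bm{B}'$ in the same way. The new objectives satisfy $\bm{f}'(\bm{x})\geq\bm{f}(\bm{x})+(\tau,\tau)$. For a fixed $\bm{x}$, equality holds once $\tau$ is large, because the additional terms do not increase with $\tau$. Choose one solution for each of the finitely many points of $F$, and take $\tau$ large enough for all of them. Every point of $U$ lies above a point of $F$, so the new set $U'$ equals $U+(\tau,\tau)$.
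\end{proof}

The second lemma builds a small tree in which the fractional part of an objective selects a leaf. All leaves have the same depth, so the integer part has no effect on the selection.

\begin{lemma}
\label{L-tree}
Let $r\geq0$, and split an interval $(a,b)$ into open intervals $J_{1},\ldots,J_{2^{r}}$ of equal length. There is a rooted tree with $r2^{r+1}$ arcs and leaves $1,\ldots,2^{r}$, all at depth $2^{r+1}-2$, whose arc weights are endpoints of these intervals, with the following property. If $\pi_{i}(s)$ counts the arcs of weight greater than $s$ on the path to leaf $i$, then
\[
\pi_{i}(s)>\pi_{j}(s)\qquad\text{for all } s\in J_{i}\text{ and }j\ne i.
\]
\end{lemma}

\begin{proof}
For $r=0$, take a single node. For $r\geq1$, let $c=(a+b)/2$, and draw two paths of $2^{r}$ arcs from the root. The left path has all weights $c$ and ends at the root of the tree for $(a,c)$ and $r-1$. The right path has one weight $b$ and all other weights $a$, and ends at the root of the tree for $(c,b)$ and $r-1$. The depth is $2^{r}+(2^{r}-2)$, and the number of arcs is $2\cdot2^{r}+2(r-1)2^{r}$, as required.

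If $s\in(a,c)$, the count is at least $2^{r}$ for each left leaf and at most $1+(2^{r}-2)$ for each right leaf. If $s\in(c,b)$, it is $0$ for each left leaf and at least $1$ for each right leaf. Leaves on the side that contains $s$ are compared by induction.
\end{proof}

\begin{theorem}
\label{T-lower}
There is a constant $c>0$ such that the following statements hold for all sufficiently large $n$.
\begin{enumerate}
\item For some integer skew-symmetric matrices $\bm{A},\bm{B}$ of order $n$, the frontier cannot be covered by fewer than $cn^{3}$ lines.
\item For some rational skew-symmetric matrices $\bm{A},\bm{B}$ of order $n$, the frontier contains at least $cn^{5}/\log^{2}n$ points of which no three are collinear.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The common construction.}
Put $N=\lfloor(n-8)/7\rfloor$, and let $\mathcal{L}$ be the set of coprime pairs $(k,l)$ with $N<k,l\leq2N$. M\"obius inversion gives $|\mathcal{L}|=6N^{2}/\pi^{2}+O(N\log N)$.

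Take a path of $A$-arcs $0'\to1'\to\cdots\to(2N)'$ and a path of $B$-arcs $(2N)''\to\cdots\to1''\to0''$, all of weight $0$. Join $0''$ to $0'$ by an acyclic \emph{return network}, specified later, with at most $3N$ new nodes. Each path from $0''$ to $0'$ in this network will have exactly $\Delta$ arcs of each kind, where $\Delta\leq N$. For a large integer $T$ and each $(k,l)\in\mathcal{L}$, add an $A$-arc
\[
(k-\Delta-1)'\to(l-\Delta)''\qquad\text{of weight}\quad\omega_{kl}=\lceil2T\sqrt{kl}\rceil.
\]
Finally, add two separate directed triangles with zero weights, one of each kind. They make both spectral radii finite and impose only the conditions $\alpha,\beta\geq0$.

Every other cycle consists of one arc of weight $\omega_{kl}$, parts of the two paths, and a path in the return network. It has $k$ $A$-arcs and $l$ $B$-arcs. The digraph has at most $7N+8\leq n$ nodes and satisfies the conditions of Lemma~\ref{L-skew}, so it suffices to examine its frontier.

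Define
\[
\varphi(p,q)=\min_{(k,l)\in\mathcal{L}}(kp+lq-\omega_{kl}),
\]
and let $\Omega_{kl}$ be the disc of radius $\sqrt{T}$ centered at $(T\sqrt{l/k},T\sqrt{k/l})$. At this center, the term with index $(k',l')$ differs by less than $1$ from
\[
T\bigl(k'\sqrt{l/k}+l'\sqrt{k/l}-2\sqrt{k'l'}\bigr).
\]
By the inequality of arithmetic and geometric means, the expression in parentheses is nonnegative and vanishes exactly when $k'l=l'k$. For coprime pairs, this means $(k',l')=(k,l)$. Each term varies by $O(N\sqrt{T})$ over the disc. Hence, for fixed $N$ and large $T$:
\begin{enumerate}
\item[(a)] on $\Omega_{kl}$ we have $p,q>0$, and the minimum in $\varphi$ is attained only at $(k,l)$;
\item[(b)] for each integer $v$ with $0\leq v\leq2N$, the disc $\Omega_{kl}$ contains more than $N|\mathcal{L}|$ integer points with $\varphi(p,q)=v$.
\end{enumerate}
For (b), note that the line $kp+lq=\omega_{kl}+v$ passes within distance $3$ of the center. By coprimality, it carries integer points at spacing $\sqrt{k^{2}+l^{2}}<3N$.

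\emph{Statement 1.}
Let the return network be an $A$-arc followed by a $B$-arc, both of weight $0$. All outcomes are integer. By \eqref{I-cycle}, an integer point $(p,q)$ is in $U$ if and only if $p,q\geq0$ and $\varphi(p,q)\geq0$. An integer point of $\Omega_{kl}$ with $0\leq\varphi(p,q)<N$ leaves $U$ when either coordinate decreases by $1$, because $k,l>N$. It therefore belongs to $F$.

By (b), we obtain $N|\mathcal{L}|$ distinct lines, each with more than $N|\mathcal{L}|$ points of $F$. A family of fewer than $N|\mathcal{L}|$ lines omits one of them. Each line of the family meets the omitted line at most once, so the family does not cover $F$.

\emph{Statement 2: the return network.}
Let $r$ be the largest integer with $r2^{r+1}\leq N$, so that $2^{r}=\Theta(N/\log N)$. Take two copies of the tree of Lemma~\ref{L-tree} for the interval $(0,1)$. The first consists of $A$-arcs directed away from its root $0''$, and the second of $B$-arcs directed towards its root $0'$. Add middle nodes $g=1,\ldots,N$. Join each leaf $i$ of the first tree to each $g$ by an $A$-arc of weight $\xi_{ig}$, and each $g$ to each leaf $j$ of the second tree by a $B$-arc of weight $\eta_{jg}$, where
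\begin{equation}
\xi_{i1}<\cdots<\xi_{iN}\ \text{ lie in }J_{i},
\qquad
\eta_{j1}>\cdots>\eta_{jN}\ \text{ lie in }J_{j}.
\label{I-open}
\end{equation}
The network has at most $3N$ new nodes, and $\Delta=2^{r+1}-1\leq N$.

Write $[w>s]$ for $1$ if $w>s$ and for $0$ otherwise. For $w\in[0,1]$, $s\in(0,1)$ and integer $p$, we have $\lceil w-p-s\rceil=[w>s]-p$. For integer $w$, we have $\lceil w-p-s\rceil=w-p$. Thus, for integers $p,q\geq0$ and $s,t\in(0,1)$, condition \eqref{I-cycle} becomes
\begin{equation}
(p+s,q+t)\in U\iff\psi(s,t)\leq\varphi(p,q).
\label{I-psi}
\end{equation}
Here $\psi(s,t)$ is the maximum, over the return paths, of the number of $A$-arcs with weight greater than $s$ plus the number of $B$-arcs with weight greater than $t$.

Let $s\in J_{i}$ and $t\in J_{j}$, and denote by $\pi_{i}$ the constant value of $\pi_{i}(s)$ on $J_{i}$. A path that reaches a middle node through a leaf other than $i$ loses at least $1$ in the tree and gains at most $1$ on the next arc. The same applies to the second tree. Therefore
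\[
\psi(s,t)=\pi_{i}+\pi_{j}+\max_{1\leq g'\leq N}\bigl([\xi_{ig'}>s]+[\eta_{jg'}>t]\bigr).
\]

\emph{Statement 2: points of the frontier.}
Take $s=\xi_{ig}$ and $t=\eta_{j,g+1}$ with $1\leq g<N$. The two brackets equal $0$ and $1$ for $g'\leq g$, and $1$ and $0$ for $g'>g$. So $\psi(s,t)=v_{ij}$, where $v_{ij}=\pi_{i}+\pi_{j}+1\leq2N$. A small decrease of $s$ makes both brackets equal to $1$ at $g'=g$. A small decrease of $t$ does so at $g'=g+1$. In either case, $\psi$ increases.

For each $(k,l)\in\mathcal{L}$ and each $i,j$, use (b) to choose an integer point $(p,q)\in\Omega_{kl}$ with $\varphi(p,q)=v_{ij}$. By \eqref{I-psi}, the points
\begin{equation}
(p+\xi_{ig},\ q+\eta_{j,g+1}),\qquad g=1,\ldots,N-1,
\label{E-points}
\end{equation}
are minimal in $U$. Their fractional parts determine $(i,j,g)$, and their integer parts determine $(k,l)$ by (a). We thus have $|\mathcal{L}|4^{r}(N-1)=\Omega(n^{5}/\log^{2}n)$ distinct points of $F$.

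\emph{Statement 2: general position.}
The chosen integer points do not depend on $\xi$ and $\eta$. Regard these weights as variables in the nonempty open set \eqref{I-open}. Three of the points \eqref{E-points}, say $(\alpha_{1},\beta_{1})$, $(\alpha_{2},\beta_{2})$ and $(\alpha_{3},\beta_{3})$, are collinear if and only if the polynomial
\[
\alpha_{1}(\beta_{2}-\beta_{3})+\alpha_{2}(\beta_{3}-\beta_{1})+\alpha_{3}(\beta_{1}-\beta_{2})
\]
vanishes. We check that it does not vanish identically.

Suppose first that the three points share the triple $(i,j,g)$. They are then obtained by a common translation from integer points in three different discs, all with $\varphi=v_{ij}$. Assume that these are collinear, with the middle one in $\Omega_{kl}$. By (a), the affine function $kp+lq-\omega_{kl}$ equals $v_{ij}$ at the middle point and exceeds it at the other two, which is impossible.

Otherwise, the three $\xi$-variables or the three $\eta$-variables are not all the same. Some variable then occurs in exactly one of the points. The derivative with respect to this variable is, up to sign, the difference of the first or of the second coordinates of the other two points. It is nonzero, since distinct points of a planar frontier differ in both coordinates.

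Finitely many nonzero polynomials are all nonzero at some rational point of any nonempty open set. We take such a point for the weights and apply Lemma~\ref{L-skew}.
\end{proof}

Every progression lies on a line. Hence the worst-case number of progressions needed to describe the frontier is $\Theta(n^{3})$ for integer data, and lies between $\Omega(n^{5}/\log^{2}n)$ and $O(n^{5})$ for arbitrary data.

\section{Application to Constrained Multi-Criteria Decision Problem}
\label{S-app}

A logarithmic comparison matrix has zero diagonal, so its spectral radius is finite. This remains true if missing comparisons are entered as $-\infty$. Theorem~\ref{T-main} therefore solves the decision problem of Section~\ref{S-problem}, with ratings $y_{i}=\varrho^{x_{i}}$.

Mixing continuous and integer variables also lets us handle unevenly spaced scales. Call a scale \emph{periodic with $g$ gaps} if its logarithm to the base $\varrho$ is the complement of a union of $g$ sets $(a,b)+\Z$ with $0<b-a\leq1$. The continuous scale has no gaps. With $\varrho=10$, the series $\ldots,1,2,5,10,20,50,\ldots$ has three gaps, and the numbers with two significant digits have ninety. Together with the bounds $1\leq y_{i}\leq9$, the scale with one significant digit gives the grades $1,\ldots,9$.

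\begin{corollary}
Let each rating lie on its own periodic scale, with a common base $\varrho$ and $g$ gaps in total. Let the ratings also satisfy ratio constraints and box constraints. Then the problem has the same frontier as an instance of \eqref{P} of order $n+g+1$, and its Pareto-optimal solutions are obtained from those of this instance. In particular, statements 3 and 4 of Theorem~\ref{T-main} hold with $n+g+1$ in place of $n$.
\end{corollary}

\begin{proof}
Keep $x_{1},\ldots,x_{n}$ continuous. The number $x_{i}$ avoids $(a,b)+\Z$ if and only if $t+b-1\leq x_{i}\leq t+a$ for some integer $t$. Introduce one such integer variable for each gap. Add one more integer variable $x_{0}$, and impose the logarithmic box constraints on the differences $x_{i}-x_{0}$. All new constraints have the form used in \eqref{P}. Extend each $\bm{A}_{h}$ by entries $-\infty$, which preserves its objective and its spectral radius.

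Subtracting the integer $x_{0}$ from all variables changes neither feasibility nor the objectives. Hence the two problems have the same outcomes. The Pareto-optimal ratings are $y_{i}=\varrho^{x_{i}-x_{0}}$, with $\bm{x}$ given by statement 2 of Theorem~\ref{T-main}.
\end{proof}

For $g=0$ and $m=2$, this includes the box-constrained decision problem of \cite{Krivulin2022}. We finish with an example in which the frontier is a progression of segments.

\begin{example}
Let $n=3$ and $D=\{1,2\}$, with no constraints. For an integer $N\geq1$, take $a_{ij}=w_{i}-w_{j}$ with $\bm{w}=(N,0,N+1/2)$, and $b_{ij}=0$. The diagonal entries give $\alpha,\beta\geq0$ on $U$. In $R_{(1,1)}$, the cycle $1\to2\to1$ is rounded at two nodes, while the cycle $2\to3\to2$ is rounded at one. This yields
\[
R_{(1,1)}(\alpha,\beta)\geq(\lceil N-\alpha\rceil+\lceil-\beta\rceil)\oplus\lceil N+1/2-\alpha-\beta\rceil.
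\]
Thus every point of $U$ has $\lfloor\alpha\rfloor+\lfloor\beta\rfloor\geq N$ and $\alpha+\beta\geq N+1/2$. It lies above an integer point $(N-t,t)$ with $0\leq t\leq N$, and hence above a point
\[
(N+1/2-t-s,\ t+s),\qquad t\in\{0,\ldots,N\},\quad0\leq s\leq1/2.
\]
These points are pairwise incomparable and are attained at $\bm{x}=(t,0,t+s)^{T}$. The frontier therefore consists of $N+1$ disjoint closed segments.

For $\varrho=4$ and $N=1$, the original comparison matrices are
\[
\begin{pmatrix}1&4&1/2\\1/4&1&1/8\\2&8&1\end{pmatrix},
\qquad
\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}.
\]
When the first two ratings must be powers of $4$, the optimal pairs of errors are $(8/y,y)$ with $y\in[1,2]\cup[4,8]$. They are attained by the ratings $(1,1,y)$ on the first interval and $(4,1,y)$ on the second.
\end{example}

\section{Conclusions}
\label{S-concl}

We have extended the complete solution of the constrained bi-criteria rating problem to discrete and mixed scales, for any number of criteria. Although the number of components of the frontier is not bounded in terms of $n$, the frontier has an exact description with polynomially many pieces whenever the number of criteria is fixed. For two criteria and discrete ratings, the optimal exponent of $n$ in the number of progressions is five for arbitrary comparisons, and three for comparisons on the scale of the ratings.

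The results are proved for the real semifield, which is the one used in the decision problem, whereas \cite{Krivulin2021} treats the continuous case over any linearly ordered semifield with roots. A factor $\log^{2}n$ remains between our bounds for arbitrary comparisons. We have made no attempt to optimize the exponents in statements 3 and 4 of Theorem~\ref{T-main}, and their true values remain open.

\end{document}
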